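\documentclass[11pt]{article}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\reals}{\mathbb R}
\newcommand{\Fs}{\mathcal F}
\newcommand{\Es}{\mathcal E}
\newcommand{\cost}{\mathcal C}
\newcommand{\asc}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Escaping Local Minima with Adaptive Gradient Methods:\\ Exit Times and Long-Run Distribution under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under heavy-tailed gradient noise, SGD leaves a local minimum in time polynomial in the inverse stepsize, and a continuous-time model of Adam predicts the same. We show that Adam and RMSProp themselves behave very differently. Let $\alpha>1$ be the tail index, $\eta$ the stepsize and $\beta$ the second-moment parameter, with $\beta\to1$ and $\eta=O(1-\beta)$. The \emph{logarithm} of the escape time is then of order
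\[
\lambda=(\alpha-1)\,\frac{\sqrt{1-\beta}}{\eta}\,\log\frac1{1-\beta}.
\]
For the full-matrix method we find the exact constant, and we prove that the long-run distribution is $e^{-\lambda W+o(\lambda)}$. Here $W$ is the objective, rescaled so that its steepest slope on every contour equals one. For the diagonal method we find the order on every well, the exact constant on quadratic wells, and the selected minima on separable objectives. The proofs separate preconditioned SGD from the estimation of its preconditioner. The estimate rescales all very large gradients to the same size, so the width of a well, rather than its depth, determines how long it holds the iterates.
\end{abstract}

\section{Introduction}
Adaptive methods such as RMSProp \citep{rmsprop} and Adam \citep{adam} are standard tools for nonconvex stochastic optimization. With a constant stepsize $\eta$, such a method never settles. It lingers near a local minimum until noise carries it out, and then moves to another. How long does it take to leave, and which minima receive most of its time?

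For SGD both questions have answers. Under light-tailed noise, escape times are exponential in $1/\eta$ and the long-run distribution has Gibbs form \citep{azizian24,azizian25}. Under the power-law tails reported in deep learning \citep{simsekli}, one large gradient suffices, and escape times are polynomial \citep{imkeller,wangrhee}. For adaptive methods, the answers we know of concern surrogate processes. The closest one replaces Adam by a L\'evy-driven differential equation and obtains polynomial escape times \citep{zhou}. The actual algorithm is harder to study, because the rare gradients that cause an escape also change the preconditioner for many steps afterwards.

Our starting point is the work of \citet{staib} on saddle points. They split an adaptive method into preconditioned SGD and an online estimate of the preconditioner, and analyze the parts separately. They also identify what the preconditioner does: it equalizes the noise across directions. We apply both ideas to local minima. During an escape the estimate is far from its ideal value, so an accuracy guarantee is of no use. We show instead that on all but very rare steps, the effect of updating the estimate is paid for by the descent of preconditioned SGD. On the rare steps the estimate equalizes the noise completely: a very large gradient moves the iterate by $\eta/\sqrt{1-\beta}$, whatever its size. An escape is a long sequence of such moves, and we can count them.

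\paragraph{Contributions:} Our results concern the discrete algorithm, with momentum and without clipping, in any dimension and for any tail index $\alpha>1$.
\begin{itemize}
\item We prove that the time to leave a well is $e^{\Theta(\lambda)}$, with $\lambda$ as in the abstract. It is therefore superpolynomial in $1/\eta$.
\item We find the constant in the exponent, on every well for the full-matrix method and on every quadratic well for the diagonal method.
\item We determine the long-run distribution of the full-matrix method to exponential order. This also identifies the minima that the diagonal method selects on separable objectives.
\end{itemize}
To our knowledge, these are the first such results for Adam or RMSProp themselves.

\subsection{Related work}
\paragraph{Escape from minima for SGD.}
\citet{azizian24,azizian25} adapt the theory of \citet{fw} to SGD with sub-Gaussian noise. \citet{imkeller} treat equations driven by small stable noise. Closest to us in spirit are \citet{wangohrhee} and \citet{wangrhee}, who clip the steps of heavy-tailed SGD at a fixed length. If an escape needs $k$ clipped steps, it takes about $\eta^{-1-k(\alpha-1)}$ iterations, so wide minima are favored. The idea of counting large steps comes from their work. In our setting the number of steps diverges, and each one changes the dynamics that follow it.

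\paragraph{Adaptive methods.}
\citet{xie} compute escape times in a Gaussian diffusion model with an idealized preconditioner. \citet{malladi} justify diffusion models on finite time intervals, which are far shorter than an escape time. Recent work on Adam under heavy tails concerns convergence rates \citep{yu,tail}. We borrow three devices from convergence proofs: comparison with a predictable preconditioner \citep{ward}, the log-determinant bound \citep{hazan}, and the use of the preconditioned gradient norm as an auxiliary potential \citep{wangadagrad}.

\section{Notation and definitions}
We study Algorithm~\ref{alg}. It is Adam without bias correction, with $\varepsilon$ inside the square root as in \citet{staib}. The case $\mu=0$ is RMSProp. In the \emph{full-matrix} method $\Pi$ is the identity map and $|\cdot|$ is the Euclidean norm. In the \emph{diagonal} method $\Pi$ keeps the diagonal and $|\cdot|$ is the $\ell_\infty$ norm. The dual of $|\cdot|$ is $|\cdot|_*$. We always write $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_A^2=\ip v{Av}$.

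\begin{algorithm}[tb]
\caption{Adam, full-matrix or diagonal}\label{alg}
\begin{algorithmic}
\State {\bfseries Input:} $x_0$, stepsize $\eta$, $\mu\in[0,1)$, $\beta\in(0,1)$, $\varepsilon>0$; set $m_{-1}=0$, $G_{-1}=0$
\For{$t=0,1,\dots$}
\State $g_t\gets\nabla f(x_t)+\xi_t$
\State $m_t\gets\mu m_{t-1}+(1-\mu)g_t$
\State $G_t\gets\beta G_{t-1}+(1-\beta)\Pi(g_tg_t^T)$, \quad $A_t\gets(G_t+\varepsilon I)^{-1/2}$
\State $x_{t+1}\gets x_t-\eta A_tm_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Objective.} The function $f:\reals^d\to\reals$ is smooth and coercive, with Lipschitz gradient. It has finitely many critical points, all nondegenerate.

\paragraph{Noise.} The vector $\xi_t$ is $\Fs_{t+1}$-measurable for a filtration $(\Fs_t)$. We write $\E_t,\Pp_t$ for conditioning on $\Fs_t$. There is an $\alpha>1$ such that
\begin{align}
&\E_t\xi_t=0,\qquad \E_t\|\xi_t\|^\gamma\le C_\gamma &&\text{for all }0<\gamma<\alpha,\label{eq:up}\\
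&\Pp_t\big(\|\xi_t-y\|\le\rho\|y\|\big)\ge\|y\|^{-\alpha'} &&\text{for all }\alpha'>\alpha,\ \rho>0,\ \|y\|\ge C_{\alpha',\rho}.\label{eq:low}
\end{align}
Examples are multivariate Student noise and rotationally invariant $\alpha$-stable noise with $\alpha<2$. The noise may be asymmetric and may depend on the past.

\paragraph{Regime.} Put
\[
N=\frac1{1-\beta},\qquad \lambda=\frac{(\alpha-1)\log N}{\eta\sqrt N}.
\]
All limits are taken along arbitrary sequences with $N\to\infty$ and $\eta N$ bounded. The data $f,x_0,\mu,\varepsilon$ and the constants in \eqref{eq:up}--\eqref{eq:low} are fixed. Since $\eta$ may vanish arbitrarily fast, this covers the iterated limit in which first $\eta\to0$ and then $\beta\to1$. Every fixed power of $N$ or $1/\eta$ is $e^{o(\lambda)}$. The letter $C$ denotes constants independent of $\eta$ and $N$.

\begin{definition}[Well]
A \emph{well} is a connected component $\Omega$ of a set $\{f<\bar f\}$ whose closure contains exactly one critical point $x^*$.
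\end{definition}

\section{The Preconditioner under Heavy Tails}
\subsection{What does one large gradient do?}
This subsection is informal and is not used in the proofs. Take $d=1$ and $\mu=0$. If $g_t$ is large enough to dominate $G_t$, the step is
\[
-\frac{\eta g_t}{\sqrt{\beta G_{t-1}+g_t^2/N+\varepsilon}}\approx-\eta\sqrt N\operatorname{sign}(g_t).
\]
The preconditioner then stays near $\sqrt N/|g_t|$ for about $N$ steps. During that time the true gradient pulls the iterate back by about $\eta N^{3/2}/|g_t|$. The move survives only if $|g_t|\gtrsim N$, and a window of $N$ steps contains such a gradient with probability about $N^{1-\alpha}$. Climbing a distance $w$ takes $w/(\eta\sqrt N)$ moves, which have total probability about $e^{-\lambda w}$. The slope of $f$ has dropped out.

In higher dimensions, a few large gradients can set the full-matrix preconditioner to any shape. The iterate can therefore follow any descending curve at negligible cost. It can travel along a level set to the steepest point, and climb there.

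\subsection{Which landscape does the method see?}
A \emph{contour} is a connected component of a level set of $f$. We use the following standard facts from Morse theory \citep{reeb,carr}. The contours form a tree with finitely many edges, of which one is unbounded (two if $d=1$). The vertices are the contours that contain critical points. Each open edge is parametrized by the value of $f$, and the normalized gradient flow carries its contours diffeomorphically to one another.

\begin{definition}[Energy]
Let $\Gamma(x)$ be the maximum of $\|\nabla f\|$ on the contour through $x$. The \emph{energy} $W$ is the continuous function, constant on contours and with $\min W=0$, that satisfies
\[
\nabla W(x)=\frac{\nabla f(x)}{\Gamma(x)}\qquad\text{off the critical contours.}
\]
\end{definition}
To construct $W$, integrate $df/\Gamma$ along the tree. The integrals converge at the vertices, since on compact sets $C\|\nabla f\|^2$ is at least the distance from $f$ to the critical values. Also $\|\nabla f\|^2\le C(f-\min f)$, so $W$ is coercive. For $d=1$ the definition is simply $W'=\operatorname{sign}(f')$.

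\section{Main Results: Escape Times and Selected Minima}
\subsection{The cost of moving}
We first bound the probability of a given movement from both sides. Call a time $s$ \emph{$B$-tame} if $\log(1+\tr G_{s-1})\le B\lambda$, and \emph{calm} if $\tr G_{s-1}\le N$. The first bound is the main technical result.

\begin{proposition}[Climbing is expensive]\label{prop:ascent}
Let $K$ be a compact set without critical points. Let $V=\psi\circ f$, where $\psi$ is smooth, $\psi'>0$, and $|\nabla V|_*\le1$ on $K$. Fix $w,B>0$. Uniformly over $B$-tame times $s$,
\[
\Pp_s\big(\exists\,T>s:\ x_s,\dots,x_{T-1}\in K,\ V(x_T)\ge V(x_s)+w\big)\le e^{-\lambda(w-o(1))}.
\]
\end{proposition}

\begin{definition}[Route]
A \emph{route} is a finite concatenation of climbs and slides. A \emph{climb} is any straight segment, and it costs its length in $|\cdot|$. A \emph{slide} solves $\dot x=-S(t)\nabla f(x)$ on a compact time interval, with $S(t)=\Pi S(t)$ continuous and positive definite, and it costs nothing. Let $\cost(x,y)$ be the infimal cost of a route from $x$ to $y$, and let $\cost(x,U)=\inf_{y\in U}\cost(x,y)$.
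\end{definition}

\begin{proposition}[Routes can be followed]\label{prop:steer}
Fix a compact set $K$, a nonempty open set $U$, and $\rho>0$. For large $N$, at every calm time $s$ with $x_s\in K$,
\[
\Pp_s\big(x_t\in U\text{ for some }s\le t\le s+e^{\rho\lambda}\big)\ge e^{-\lambda(\cost(x_s,U)+\rho)}.
\]
\end{proposition}
These are proved in Appendices~\ref{app:main} and~\ref{app:steer}. Appendix~\ref{app:glue} combines them to prove the two theorems below.

\subsection{Escape times}
\begin{theorem}\label{thm:exit}
Let $\Omega$ be a well, let $x_0=x^*$, and let $\tau$ be the first time that $x_t\notin\Omega$. Put
\[
w_-=\int_{f(x^*)}^{\bar f}\frac{dy}{\max\{|\nabla f(x)|_*:x\in\Omega,\ f(x)=y\}},\qquad w_+=\min_{x\in\partial\Omega}|x-x^*|.
\]
For both methods and every $\rho>0$,
\[
\Pp\big(e^{\lambda(w_--\rho)}\le\tau\le e^{\lambda(w_++\rho)}\big)\to1 .
\]
For the full-matrix method, $\lambda^{-1}\log\tau\to\min_{\partial\Omega}W-W(x^*)$ in probability.
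\end{theorem}

\begin{corollary}\label{cor:quad}
Suppose $f$ is quadratic on $\Omega$, with Hessian $H$. For both methods,
\[
\frac{\log\tau}{\lambda}\to\sqrt{\frac{2(\bar f-f(x^*))}{\mathsf s(H)}}\quad\text{in probability},\qquad \mathsf s(H)=\max_{|u|\le1}u^THu .
\]
\end{corollary}
\begin{proof}
The maximum of $|Hx|_*$ subject to $x^THx=2y$ is $\sqrt{2y\,\mathsf s(H)}$. Hence $w_-$ and $w_+$ both equal the stated value.
\end{proof}

\subsection{Long-run distribution}
\begin{theorem}\label{thm:gibbs}
Run the full-matrix method from any $x_0$, and let $U$ be a nonempty open set. For every sufficiently large constant $\omega$, with $T=\lceil e^{\omega\lambda}\rceil$,
\[
\frac1T\sum_{t<T}\Pp(x_t\in U)=\exp\Big(-\lambda\big(\inf_UW+o(1)\big)\Big).
\]
\end{theorem}
Thus all but an exponentially small fraction of the time is spent near the global minimizers of $W$. These are local minimizers of $f$, and they need not be global ones.

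\begin{corollary}
Run the diagonal method on $f(x)=\sum_if_i(x_i)$. Theorem~\ref{thm:gibbs} holds for each coordinate, with $W_i'=\operatorname{sign}(f_i')$. In particular, the time-averaged law concentrates on $\prod_i\operatorname{argmin}W_i$.
\end{corollary}
\begin{proof}
Each coordinate follows the one-dimensional algorithm, and its noise satisfies \eqref{eq:up}--\eqref{eq:low}.
\end{proof}

\section{Discussion}
\subsection{Comparison to SGD and to the ideal preconditioner}
Consider $x_{t+1}=x_t-\eta A(x_t)g_t$ with $A(x)\succeq I/C$ on $\Omega$. This covers SGD and, for $\alpha>2$, the idealized RMSProp of \citet{staib}. One noise vector of size $C/\eta$ leaves the well, so \eqref{eq:low} gives an escape within $\eta^{-\alpha-o(1)}$ steps. By Theorem~\ref{thm:exit}, replacing the ideal preconditioner by its estimate makes this time superpolynomial. The same comparison explains the polynomial prediction of \citet{zhou}: in their equation, a jump is not rescaled by its own contribution to the second moment.

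\subsection{The role of $\beta$}
For fixed $\beta$ close to one, $\log\tau$ is of order $1/\eta$. Raising $\beta$ shortens the escape, because each large gradient then moves the iterate further. With the tuning $1-\beta\asymp\eta^{2/3}$ of \citet{staib}, $\log\tau\asymp\eta^{-2/3}\log(1/\eta)$. With $1-\beta\asymp\eta$, it is of order $\eta^{-1/2}\log(1/\eta)$.

\subsection{Which minima are preferred?}
In a one-dimensional double well, Adam selects the minimum farther from the barrier, whatever the two depths are. Among quadratic wells of equal depth, it stays longest in the one with the smallest sharpness $\mathsf s(H)$. This is the top eigenvalue for the full-matrix method, and the maximum of $u^THu$ over sign vectors for the diagonal method. The noise enters the exponents only through $\alpha$.

\subsection{What remains open}
For the diagonal method with $d\ge2$, we only bracket the constant on nonquadratic wells, and we do not find the long-run distribution on nonseparable objectives. We do not treat light tails or the range $1-\beta\ll\eta$. All results are asymptotic at fixed dimension.

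\appendix

\section{Updating the Preconditioner}\label{app:est}
Define
\[
P_t=(\beta G_{t-1}+\varepsilon I)^{-1/2},\qquad D_t=P_t-A_t\succeq0,\qquad \Delta_t=\|A_tg_t\|^2/N .
\]
The matrix $P_t$ is known before $g_t$ is drawn, and $D_t$ is the effect of the new sample. A \emph{block} is all of $\reals^d$ for the full-matrix method, and one coordinate for the diagonal method.

\begin{lemma}\label{lem:est}
For $N\ge2$ the following hold.
\begin{enumerate}
\item[(i)] $|A_tg_t|\le\sqrt N$. For $k\le t$ we have $A_t\preceq\beta^{-(t-k)/2}A_k$, and in each block $\|A_tg_k\|\le\beta^{-(t-k)/2}\|A_kg_k\|$. The matrices $P_t,A_{t-1}$ commute, and $(1-1/N)P_t\preceq A_{t-1}\preceq P_t$.
\item[(ii)] $\Delta_t\le\min\{d,\ \log\det(G_t+\varepsilon I)-\log\det(G_{t-1}+\varepsilon I)+2d/N\}$.
\item[(iii)] $\|D_ty\|\le3\Delta_t\|P_ty\|$ for every $y$.
\item[(iv)] For every $p\in\reals^d$ and $\kappa,u_0>0$,
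\[
|\ip p{A_tg_t}|\le\kappa N\|p\|_{D_t}^2+\frac{d\,u_0}\kappa+\min\Big\{\frac{\|p\|\|g_t\|}{u_0},\frac{\|p\|_{P_t}\|g_t\|}{\sqrt{u_0}}\Big\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Work in one block and drop the index $t$. Then $A^{-2}=P^{-2}+gg^T/N$. With $q=\|Pg\|^2/N$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:q}
\|Ag\|^2/N=q/(1+q)\le\log(1+q)=\log\det A^{-2}-\log\det P^{-2}.
\end{equation}
Also $G_t+\varepsilon I\succeq P_t^{-2}\succeq\beta(G_{t-1}+\varepsilon I)$. Since the inverse and the inverse square root reverse the matrix order, (i) and (ii) follow.

Put $\mathcal R_u=(P^{-2}+u^2I)^{-1}$ and $q_u=\ip g{\mathcal R_ug}/N$. The formula $X^{-1/2}=\frac2\pi\int_0^\infty(X+u^2I)^{-1}du$ gives
\[
Ag=\frac2\pi\int_0^\infty\frac{\mathcal R_ug}{1+q_u}\,du,\qquad D=\frac2\pi\int_0^\infty\frac{\mathcal R_ugg^T\mathcal R_u}{N(1+q_u)}\,du .
\]
We have $|\ip g{\mathcal R_uy}|\le\|Pg\|\|Py\|$. Expanding in an eigenbasis of $P$ shows that $\frac2\pi\int_0^\infty|\ip v{\mathcal R_ug}|\,du\le\|v\|\|Pg\|$. Hence $\|Dy\|\le q\|Py\|$. Also $\|Dy\|\le\|Py\|+\|Ay\|\le2\|Py\|$. Since $\min\{q,2\}\le3q/(1+q)$, we obtain (iii).

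For (iv), let $y_u=\ip p{\mathcal R_ug}/(1+q_u)$, so that $\frac2\pi\int_0^\infty y_u^2\,du\le N\|p\|_D^2$. On $[0,u_0]$ use $|y_u|\le\kappa y_u^2+1/\kappa$. On $[u_0,\infty)$ use either $|y_u|\le\|p\|\|g\|/u^2$, or $|y_u|\le\|p\|_{\mathcal R_u}\|g\|/u$ and Cauchy--Schwarz. Finally, sum over blocks.
\end{proof}

Recall that $m_t=\sum_{k\le t}(1-\mu)\mu^{t-k}g_k$. By (i), the total effect of one gradient is bounded:
\begin{equation}\label{eq:one}
\sum_{t\ge k}(1-\mu)\mu^{t-k}|A_tg_k|\le(1+o(1))\sqrt N .
\end{equation}
Let $m_t'$ be obtained from $m_t$ by dropping any of its terms. By (i) and Jensen's inequality,
\begin{equation}\label{eq:mom}
\|A_tm'_t\|\le C\sqrt N,\qquad \sum_{s\le t<T}\|A_tm'_t\|^2\le CN\Big(1+\sum_{s\le t<T}\Delta_t\Big).
\end{equation}
In particular, every step of the algorithm has length $O(\eta\sqrt N)=o(1)$.

\begin{lemma}\label{lem:calm}
Fix a compact set $K$ and $B>0$, and put $n_0=\lceil B\lambda N\rceil=e^{o(\lambda)}$. If $s$ is $B$-tame, then with conditional probability $1-o(1)$, either the iterates leave $K$ during $[s,s+n_0]$ or $s+n_0$ is calm.
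\end{lemma}
\begin{proof}
If they stay in $K$, then $\tr G_{s+n_0-1}\le C+2\Sigma/N$, where $\Sigma=\sum_{k<n_0}\beta^k\|\xi_{s+n_0-1-k}\|^2$. For $1<\gamma<\min\{\alpha,2\}$, subadditivity gives $\E_s\Sigma^{\gamma/2}\le CN$. So $\Pp_s(\Sigma>N^2/4)\le CN^{1-\gamma}$.
\end{proof}

\section{Main Proof}\label{app:main}
Here we prove Proposition~\ref{prop:ascent}.

\subsection{Definitions}
Fix $\alpha_0\in(0,\alpha-1)$. Choose $\gamma<\alpha$ close to $\alpha$, and then $\delta>0$ small, so that
\begin{equation}\label{eq:par}
\alpha':=(1-4\delta)(2\gamma-1)>\alpha,\qquad(1-4\delta)\gamma>1+\alpha_0+2\delta,\qquad1+8\delta\le\min\{\gamma,2\}.
\end{equation}
Put
\[
\kappa=N^{-\delta},\qquad R=\kappa^4N,\qquad r_t=\min\{R,\ \kappa\sqrt N/\|P_t\|\}\ge\kappa\sqrt N/C .
\]
Step $t$ is \emph{light} if $\|\xi_t\|\le r_t$, \emph{medium} if $r_t<\|\xi_t\|\le R$, and an \emph{outlier} otherwise. Sums run over $s\le t<T$, where all these $x_t$ lie in $K$. Let $n_{\rm out}$ be the number of outliers in this range. For large $N$,
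\begin{equation}\label{eq:types}
\|P_t\|\|g_t\|\le2\kappa\sqrt N\ \text{ on light steps},\qquad\|g_t\|\ge\kappa\sqrt N/C\ \text{ on medium steps}.
\end{equation}
Let $\tilde g_t=g_t\one\{\text{not an outlier}\}$, and let $\tilde m_t=\mu\tilde m_{t-1}+(1-\mu)\tilde g_t$ with $\tilde m_{s-1}=0$. Define
\begin{gather*}
p_t=\nabla V(x_t),\qquad a_t=\|p_t\|_{P_t}^2\le C,\qquad \chi_t=\frac{\|\tilde g_t\|\min\{\|\tilde g_t\|,\sqrt N\}}{\kappa^3N},\\
b_t=\min\big\{\kappa\sqrt N,\ (a_t\kappa\sqrt N\|g_t\|)^{1/2}\big\}\one\{\text{medium}\},\\
\Es=\kappa N+\sum\Big(\kappa a_t+\chi_t+\kappa\sqrt N(\Delta_t+1/N)\Big).
\end{gather*}

\subsection{High level picture}
We bound the increase of $V$ pathwise by three terms: the increments of SGD with the predictable preconditioner $P_t$, a charge of $\eta\sqrt N$ per outlier, and the error $C\eta\Es$. The expected descent of the first term is proportional to $a_t$. It pays for the error unless $G_t$ is large. In that case the gradients that made $G_t$ large pay for it. The result is an exponential supermartingale.

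\subsection{Separating the estimate from preconditioned SGD}
Let $v_t$ be any sequence of vectors. Split $m_t$ into $\tilde m_t$, the outliers since time $s$, and the gradients before time $s$. Bound the last two parts by Lemma~\ref{lem:est}(i) and \eqref{eq:one}. For the first part, use $\tilde m_t=\tilde g_t+\frac\mu{1-\mu}(\tilde m_{t-1}-\tilde m_t)$ and sum by parts. This gives
\begin{multline}\label{eq:parts}
-\sum\ip{v_t}{A_tm_t}\le-\sum\ip{v_t}{A_t\tilde g_t}+C\sum_{t>s}|\ip{A_tv_t-A_{t-1}v_{t-1}}{\tilde m_{t-1}}|\\
+\max_t|v_t|_*\,\sqrt N\big((1+o(1))n_{\rm out}+C\big).
\end{multline}

\begin{lemma}\label{lem:first}
With $\mathcal D=\kappa N\sum\|p_t\|_{D_t}^2$,
\[
\frac{V(x_T)-V(x_s)}\eta\le-\sum\ip{p_t}{P_tg_t}\one\{\text{light}\}+C\sum b_t+(1+o(1))\sqrt Nn_{\rm out}+C\mathcal D+C\Es .
\]
\end{lemma}
\begin{proof}
By Taylor's theorem, the left side is at most $-\sum\ip{p_t}{A_tm_t}+C\eta\sum\|A_tm_t\|^2$. The last term is at most $C\Es$ by \eqref{eq:mom}. Apply \eqref{eq:parts} with $v_t=p_t$, and write
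\[
A_tp_t-A_{t-1}p_{t-1}=-D_tp_t+(P_t-A_{t-1})p_t+A_{t-1}(p_t-p_{t-1}).
\]
The inner products of these three terms with $\tilde m_{t-1}$ are bounded in absolute value by
\[
\kappa N\|p_t\|_{D_t}^2+\frac{\|\tilde m_{t-1}\|_{P_t}^2}{\kappa N},\qquad\frac{a_t+\|\tilde m_{t-1}\|_{P_t}^2}N,\qquad C\eta\|A_{t-1}m_{t-1}\|\|A_{t-1}\tilde m_{t-1}\| .
\]
Lemma~\ref{lem:est}(i) and Jensen's inequality give $\sum\|\tilde m_{t-1}\|_{P_t}^2\le C\sum\|\tilde g_t\|_{A_t}^2\le C\kappa^3N\sum\chi_t$. Together with \eqref{eq:mom}, this shows that the three terms sum to at most $\mathcal D+C\Es$.

It remains to bound $-\ip{p_t}{A_t\tilde g_t}$. On a light step it equals $-\ip{p_t}{P_tg_t}+\ip{p_t}{D_tg_t}$, and by \eqref{eq:types},
\[
\ip{p_t}{D_tg_t}\le\kappa N\|p_t\|_{D_t}^2+\frac{\|g_t\|_{P_t}^2}{\kappa N}\le\kappa N\|p_t\|_{D_t}^2+C\chi_t .
\]
On a medium step, use Lemma~\ref{lem:est}(iv) with $u_0=\|g_t\|/(\kappa\sqrt N)$. By \eqref{eq:types} we have $u_0/\kappa\le C\chi_t$. So the bound is $\kappa N\|p_t\|_{D_t}^2+C\chi_t+Cb_t$.
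\end{proof}

The sum $\mathcal D$ almost telescopes, because $P_t$ can grow only slowly.

\begin{lemma}\label{lem:second}
Let $h_t=2\kappa\eta N\,\nabla^2V(x_t)P_tp_t$. Then $\|h_t\|\le C\kappa\sqrt{a_t}$, and
\[
\mathcal D\le-\sum\ip{h_t}{P_tg_t}\one\{\text{light}\}+C\sum b_t+C\kappa\sqrt Nn_{\rm out}+C\Es .
\]
\end{lemma}
\begin{proof}
The first claim holds because $\eta N$ and $\|P_t\|$ are bounded. Next,
\[
\sum\|p_t\|_{D_t}^2\le a_s+\sum\big(a_{t+1}-\|p_t\|_{A_t}^2\big).
\]
By Lemma~\ref{lem:est}(i) and Taylor's theorem,
\begin{align*}
a_{t+1}-\|p_t\|_{A_t}^2&\le a_{t+1}/N+\|p_{t+1}\|_{A_t}^2-\|p_t\|_{A_t}^2\\
&\le a_{t+1}/N-2\eta\ip{\nabla^2V(x_t)A_tp_t}{A_tm_t}+C\eta^2\|A_tm_t\|^2 .
\end{align*}
By Lemma~\ref{lem:est}(iii), replacing $A_tp_t$ by $P_tp_t$ costs at most $C\eta\sqrt N\Delta_t$. Multiplying by $\kappa N$ and summing gives $\mathcal D\le-\sum\ip{h_t}{A_tm_t}+C\Es$.

Apply \eqref{eq:parts} with $v_t=h_t$. By Lemma~\ref{lem:est}(i) and (iii),
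\begin{align*}
\|(A_t-A_{t-1})\tilde m_{t-1}\|&\le C\sqrt N(\Delta_t+1/N),\\
\|h_t-h_{t-1}\|&\le C\kappa\big(\Delta_{t-1}+1/N+\eta\|A_{t-1}m_{t-1}\|\big).
\end{align*}
With \eqref{eq:mom}, these bound the second sum on the right of \eqref{eq:parts} by $C\Es$. On a light step, $|\ip{h_t}{D_tg_t}|\le C\kappa\sqrt N\Delta_t$. On a medium step, $|\ip{h_t}{A_tg_t}|\le C\kappa\sqrt{Na_t}\le Cb_t$ by \eqref{eq:types}.
\end{proof}

The two lemmas combine to give
\begin{equation}\label{eq:path}
\frac{V(x_T)-V(x_s)}\eta\le\sum Z_t+(1+o(1))\sqrt Nn_{\rm out}+C\Es,
\end{equation}
where $Z_t=-\ip{p_t'}{P_tg_t}\one\{\text{light}\}+Cb_t$ and $p'_t=p_t+Ch_t$ is $\Fs_t$-measurable.

\subsection{Descent with the predictable preconditioner}
\begin{lemma}\label{lem:moments}
If $x_t\in K$ and $N$ is large, then $|Z_t|+\chi_t\le C\kappa\sqrt N$ and
\[
\E_tZ_t\le-\frac{a_t}C+C\kappa\sqrt N\Big(\E_t\Delta_t+\frac1N\Big),\qquad\E_tZ_t^2\le C\kappa\sqrt Na_t,\qquad\E_t\chi_t\le\frac{C\kappa}{\sqrt N}.
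\]
\end{lemma}
\begin{proof}
The uniform bounds follow from \eqref{eq:types} and $\|\tilde g_t\|\le2R$. The bound on $\E_t\chi_t$ follows from $\min\{y,\sqrt N\}\le y^{8\delta}\kappa^4\sqrt N$ and \eqref{eq:up}. We have $\|p'_t-p_t\|_{P_t}\le C\kappa\sqrt{a_t}$. Hence $Z_t^2\le Ca_t\kappa\sqrt N\|g_t\|$, which gives the second moment.

Since $\nabla f(x_t)=p_t/\psi'(f(x_t))$, we also have $\ip{p'_t}{P_t\nabla f(x_t)}\ge a_t/C$. A step is light with probability at least $1/2$. By \eqref{eq:up},
\[
\|\E_t\xi_t\one\{\text{light}\}\|\le Cr_t^{1-\gamma},\qquad\E_t\|g_t\|^{1/2}\one\{\text{medium}\}\le Cr_t^{1/2-\gamma}.
\]
Using $\|P_t\|\le\kappa\sqrt N/r_t$, and then enlarging $C$, we get
\[
\E_tZ_t\le-\frac{a_t}C+C\big(a_t\kappa\sqrt Nr_t^{1-2\gamma}\big)^{1/2}\le-\frac{a_t}{C}+C\kappa\sqrt Nr_t^{1-2\gamma}.
\]
If $r_t=R$, then $r_t^{1-2\gamma}=N^{-\alpha'}\le1/N$. Otherwise $r_t=\kappa z$, where $z=\sqrt N/\|P_t\|\ge\sqrt{\varepsilon N}$, and so $r_t^{1-2\gamma}\le Cz^{-\alpha'}$. Let $v$ be a top unit eigenvector of $P_t$ lying in one block. By \eqref{eq:low} with $y=4zv$ and $\rho=1/2$, we have $\ip v{g_t}\ge z$ with probability at least $(4z)^{-\alpha'}$. On that event $\Delta_t\ge1/2$ by \eqref{eq:q}. Thus $r_t^{1-2\gamma}\le C\E_t\Delta_t$.
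\end{proof}

\subsection{Amortizing the errors}
\begin{lemma}\label{lem:amort}
Let $\iota_t=\log(1+\|g_t\|^2/N^2)$. If $s$ is $B$-tame, then
\[
\sum(\Delta_t+1/N)\le C\Big(\lambda+\sum\iota_t+N^{-1/2}\sum a_t\Big).
\]
\end{lemma}
\begin{proof}
Put $L_t=\log(1+\tr G_t/N)$. The recursion for $G_t$ gives
\[
L_t\le L_{t-1}+\iota_t-\frac{\one\{t\text{ not calm}\}}{2N}.
\]
So $L_{T-1}+\#\{t\text{ not calm}\}/(2N)\le B\lambda+\sum\iota_t$. At a calm time $a_t\ge1/(C\sqrt N)$, because $\nabla V$ does not vanish on $K$. These two facts bound $\sum1/N$. By Lemma~\ref{lem:est}(ii), $\sum\Delta_t\le C(\log N+L_{T-1}+\sum1/N)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ascent}]
Let $C_1$ be a large constant. In \eqref{eq:path}, add and subtract $C_1\kappa\sqrt N\sum(\Delta_t+1/N)$. Apply Lemma~\ref{lem:amort} to all the positive multiples of this sum. For a constant $C_2$ depending on $C_1$, we obtain
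\[
\frac{V(x_T)-V(x_s)}\eta\le C_2\kappa(N+\lambda\sqrt N)+\sum(X_t+Y_t),
\]
where
\begin{align*}
X_t&=Z_t+C\chi_t+C_2\kappa a_t-C_1\kappa\sqrt N(\Delta_t+1/N),\\
Y_t&=\sqrt N\big(1+o(1)+C_2\kappa\iota_t\big)\one\{\text{outlier}\}.
\end{align*}
Here we used that $\kappa\sqrt N\iota_t\le\kappa^4\chi_t$ when $t$ is not an outlier. So, for large $N$, the coefficient of $\chi_t$ does not depend on $C_1$. Note that $\eta\kappa(N+\lambda\sqrt N)=O(\kappa\log N)=o(1)$.

Let $\theta=\alpha_0\log N/\sqrt N$. Then $\theta|X_t|=o(1)$. By Lemma~\ref{lem:moments},
\[
\theta\,\E_tX_t^2\le o(1)\big(a_t+\kappa\sqrt N(\E_t\Delta_t+1/N)\big).
\]
Taking $C_1$ large, and then $N$ large, the same lemma gives
\[
\E_te^{\theta X_t}\le1+\theta\E_tX_t+\theta^2\E_tX_t^2\le1-\frac{\theta\kappa}{\sqrt N}=1-\alpha_0N^{-1-\delta}\log N .
\]
On an outlier, $e^{\theta Y_t}\le N^{\alpha_0+o(1)}(1+\|g_t\|^2/N^2)^{o(1)}\le N^{\alpha_0+o(1)}(\|\xi_t\|/R)^\gamma$. By \eqref{eq:up} and \eqref{eq:par},
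\[
\E_te^{\theta(X_t+Y_t)}\le\E_te^{\theta X_t}+N^{\alpha_0+o(1)}R^{-\gamma}\le\E_te^{\theta X_t}+N^{-1-2\delta}\le1 .
\]
Hence $\exp(\theta\sum(X_t+Y_t))$, stopped when the iterates leave $K$, is a supermartingale. By Ville's inequality, the probability in the proposition is at most $\exp(-\theta(w-o(1))/\eta)$. Finally, $\theta/\eta=\lambda\alpha_0/(\alpha-1)$, and $\alpha_0<\alpha-1$ was arbitrary.
\end{proof}

\section{Steering through the Estimate}\label{app:steer}
\begin{lemma}\label{lem:move}
Fix a compact set $K$ and $\rho\in(0,1)$. There is a constant $M$ such that the following holds for large $N$, with $\ell=M\eta\sqrt N$. Let $s$ be calm and $x_s\in K$. Suppose that either
\begin{enumerate}
\item[(a)] $|u|\le1$ and $c=1+\rho$, or
\item[(b)] $u=-S\nabla f(x_s)$ with $S=\Pi S$, $\rho I\preceq S\preceq I/\rho$, and $c=\rho$.
\end{enumerate}
Then for a fixed time $s'=s+O(N)$, with conditional probability at least $e^{-c\lambda\ell}$, the time $s'$ is calm and $|x_{s'}-x_s-\ell u|\le\rho\ell$.
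\end{lemma}
\begin{proof}
\emph{Schedules.} A schedule consists of times $n_1<\dots<n_k$ in $[s,s')$ and nonzero targets $\zeta_1,\dots,\zeta_k$ that do not depend on $N$. The first $d$ times are $s,\dots,s+d-1$, and their targets are linearly independent. Let $\xi_t^\circ$ equal $\xi_t$ at unscheduled times and zero otherwise. Fix $1<\gamma<\min\{\alpha,2\}$, then $\delta>0$ with $(1-\delta)\gamma>1$, and a small constant $\rho'>0$. The noise \emph{follows} the schedule if
\[
\|\xi_{n_j}/N-\zeta_j\|\le\rho'\ \text{ for all }j,\qquad\max_{n\le s'}\Big\|\sum_{s\le t<n}\xi_t^\circ\Big\|+\Big(\sum_{s\le t<s'}\|\xi_t^\circ\|^2\Big)^{1/2}\le N^{1-\delta}.
\]
This has probability at least $N^{-k\alpha-o(1)}$. To see why, change the measure by conditioning each $\xi_{n_j}$, given its past, on the required ball. By \eqref{eq:low}, this multiplies probabilities by at most $N^{k\alpha+o(1)}$. Under the new measure the $\xi^\circ_t$ still satisfy \eqref{eq:up}. By Burkholder's inequality, the left side of the second condition has $\gamma$-th moment $O(N)$, so that condition holds with probability $1-o(1)$.

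\emph{The displacement.} Suppose the noise follows the schedule, and put
\[
Q_t=\beta^{t-s+1}\frac{G_{s-1}}N+\sum_{n_j\le t}\beta^{t-n_j}\frac{\Pi(\xi_{n_j}\xi_{n_j}^T)}{N^2}.
\]
As long as $\|x_t-x_s\|\le1$, we have $G_t/N=Q_t+o(1)$. From time $n_d$ on, $Q_t$ is bounded below, so $\|A_t\|=O(N^{-1/2})$. The unscheduled gradients have total norm $o(N^{3/2})$, so they move the iterate by $o(\eta N)$. The others move it by $O(\eta\sqrt N)$, by \eqref{eq:one}. By induction, $x_t=x_s+o(1)$ throughout.

From time $n_d$ on, the matrices $\sqrt NA_t=Q_t^{-1/2}+o(1)$ have bounded total variation, because $G_t/N$ does. Let $m_t^\circ$ be the part of $m_t$ due to unscheduled gradients since time $s$. The partial sums of $m_t^\circ-\nabla f(x_s)$ are $o(N)$. Summation by parts now gives
\begin{equation}\label{eq:fluid}
\frac{x_{s'}-x_s}{\eta\sqrt N}=\sum_jk_j-\frac1N\sum_{n_d<t<s'}Q_t^{-1/2}\nabla f(x_s)+O(1).
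\end{equation}
Here $k_j$ is the contribution of $g_{n_j}$, and $|k_j|\le1+o(1)$. The $O(1)$ term accounts for the initial momentum. For large $N$, its bound depends only on $d$ and $\mu$. If $j>d$ and the next scheduled time is at least a constant multiple of $N$ later, then $k_j=-Q_{n_j}^{-1/2}\xi_{n_j}/N+o(1)$.

In both cases below we choose $M$ large, then $\Lambda$ large, then $\rho'$ small. The $O(1)$ terms are independent of $M$. Note that $\lambda\ell=M(\alpha-1)\log N$.

\emph{Case (a).} Choose $u_1,\dots,u_M$, of unit Euclidean norm in every block, with $\sum u_i=Mu+O(1)$. It suffices to use two opposite vectors in each block. The schedule has three stages:
\begin{itemize}
\item the basis vectors $e_1,\dots,e_d$ at the first $d$ times;
\item for $i\le M$, the target $-\Lambda^iu_i$ at any time in the middle third of the $i$-th of $M$ equal parts of $[s,s+N]$;
\item the targets $\Lambda^{M+1}e_1,\dots,\Lambda^{M+1}e_d$ at consecutive times from $s+\lceil N\rceil$.
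\end{itemize}
Let $s'$ be the first time $t$ at which $\beta^{t-s-N}\Lambda^{2M+2}\le1/(4d)$.

From time $n_d$ to the end of the third stage, $Q_t\succeq I/10$. Afterwards $Q_t$ is within a factor two of $\beta^{t-s-N}\Lambda^{2M+2}I$. So the drift term in \eqref{eq:fluid} is $O(1)$, and $s'$ is calm. The first and third stages also contribute $O(1)$.

At the $i$-th time $n$ of the second stage, put $\zeta=\xi_n/N$ and work in one block. Then $Q_n\succeq\zeta\zeta^T$ and $\|Q_n\|\le\|\zeta\|^2+C\Lambda^{2i-2}$. Thus $y=Q_n^{-1/2}\zeta$ satisfies $\|y\|\le1$ and $\ip y{\zeta}/\|\zeta\|\ge1-C\Lambda^{-2}$. The contribution of this time is therefore within $1/M$ of $u_i$. In total, \eqref{eq:fluid} equals $Mu+O(1)$.

Different choices of times give disjoint events, because unscheduled noise has norm $o(N)$. There are at least $(N/4M)^M$ choices. The total probability is at least $N^{-M(\alpha-1)-2d\alpha-o(1)}$, which suffices for large $M$.

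\emph{Case (b).} Use only the $d$ targets $\Lambda S^{-1}e_j$, and put $s'=s+\lceil2N\log(1+M\Lambda/2)\rceil$. From time $n_d$ on, $Q_t=\beta^{t-s}\Lambda^2(S^{-2}+E)$, where $\|E\|$ is as small as we wish. Moreover,
\[
\frac1{N\Lambda}\sum_{n_d<t<s'}\beta^{-(t-s)/2}\to M .
\]
So \eqref{eq:fluid} equals $Mu+O(1)$. Also $\tr Q_{s'-1}=O(M^{-2})$, so $s'$ is calm. The probability is at least $N^{-d\alpha-o(1)}$, which suffices for large $M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steer}]
For each point of a fine finite net of $K$, fix a nearly optimal route into $U$. From $x_s$, take a short climb to the net and then follow that route. Parametrize climbs by their length. Apply Lemma~\ref{lem:move} repeatedly with a tolerance $\rho_1$, on a compact neighborhood of these routes, using (a) on climbs and (b) on slides. This performs Euler steps of size $\ell=o(1)$, each with error at most $\rho_1\ell$. By Gr\"onwall's inequality the total error is at most $C\rho_1+o(1)$, so we arrive in $U$ if $\rho_1$ is small. The probability is at least $\exp(-\lambda(\text{cost}+C\rho_1+o(1)))$. The number of iterations is $O(N/\ell)=e^{o(\lambda)}$.
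\end{proof}

\section{From Movement Costs to Long-Run Behavior}\label{app:glue}
\subsection{Routes and the contour tree}
Let $\asc(x,y)$ be the total increase of $W$ along the ascending parts of the tree path from the contour of $x$ to that of $y$. Put $\asc(x,U)=\inf_{y\in U}\asc(x,y)$. Then
\begin{equation}\label{eq:sym}
W(x)+\asc(x,y)=W(y)+\asc(y,x).
\end{equation}

\begin{lemma}\label{lem:geo}
For the full-matrix method, $\cost\le\asc$.
\end{lemma}
\begin{proof}
The function $\cost$ obeys the triangle inequality and is at most $\|x-y\|$, so it is continuous. Any smooth curve with $\ip{\dot x}{\nabla f}<0$ is a slide. Indeed, take $S=\dot x\dot x^T/|\ip{\dot x}{\nabla f}|$ plus the orthogonal projection onto $\nabla f^\perp$.

Let $\phi$ be a smooth path in a contour, avoiding critical points. Along $\phi(t)-\rho t\,\nabla f(\phi(t))/\|\nabla f(\phi(t))\|^2$, the derivative of $f$ is $-\rho+O(\rho^2)$. Letting $\rho\to0$ shows that the cost between the endpoints of $\phi$ is zero, in both directions. After its critical points are removed, a contour is a manifold with countably many components. So $\cost(x,\cdot)$ takes countably many values on the contour of $x$. By continuity and connectedness, it vanishes there.

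Descending an edge is free, by gradient flow. To ascend from level $y$ to $y+\rho$, move freely to the steepest point of the contour and climb along the gradient. This costs $\rho/\Gamma+o(\rho)$, uniformly on compact parts of the edge. Riemann sums give the increase of $W$. Continuity extends this to the vertices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exit}}
Up to any horizon $T=e^{O(\lambda)}$ with $T\to\infty$, all noise vectors have norm at most $T^2$ with probability $1-o(1)$. On this event all times before $\min\{\tau,T\}$ are $B$-tame, for a constant $B$.

\emph{Lower bound.} Let $\Gamma_\Omega(y)$ be the maximum in the definition of $w_-$. It is positive and continuous on $(f(x^*),\bar f)$. Choose levels $y_0<y_1$ in this interval and a smooth $\psi$, with $\psi'>0$, such that $\psi'\le1/\Gamma_\Omega$ on $[y_0,y_1]$ and $\psi(y_1)-\psi(y_0)\ge w_--\rho$. Let $K=\{x\in\Omega:y_0\le f(x)\le y_1\}$.

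Steps have length $o(1)$. So before leaving $\Omega$, the iterates must raise $\psi\circ f$ by at least $w_--2\rho$ during one stay in $K$. Apply Proposition~\ref{prop:ascent} and take a union bound over the start of that stay. This gives $\Pp(\tau\le e^{\lambda(w_--3\rho)})\to0$.

For $d\ge2$ the level sets in $\Omega$ are connected, so for the full-matrix method $w_-=\min_{\partial\Omega}W-W(x^*)$. For $d=1$, the same argument on each side of $x^*$ separately gives the lower bound $\min_{\partial\Omega}W-W(x^*)$.

\emph{Upper bound.} Let $U=\reals^d\setminus\overline\Omega$ and $w=\cost(x^*,U)$. The boundary of $\Omega$ is regular, so $w\le w_+$. For the full-matrix method, Lemma~\ref{lem:geo} also gives $w\le\min_{\partial\Omega}W-W(x^*)$. Gradient flow shows that $\cost(x,x^*)=0$ on $\overline\Omega$.

By Lemma~\ref{lem:calm} and Proposition~\ref{prop:steer}, from any tame time in $\Omega$ the iterates exit within $2e^{\rho\lambda}$ steps with probability at least $\frac12e^{-\lambda(w+2\rho)}$. Repeated attempts give $\Pp(\tau>e^{\lambda(w+4\rho)})\to0$. Since $\rho$ is arbitrary, the theorem follows.\qed

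\subsection{Proof of Theorem~\ref{thm:gibbs}}
As in \citet{fw}, we reduce to transitions between the local minima $z_1,\dots,z_k$. Fix $\rho>0$ and put $n=\lceil e^{\rho\lambda}\rceil$. Write $a\lesssim b$ if $a\le e^{C\rho\lambda}b$ for large $N$, where $C$ does not depend on $\rho$. Choose small disjoint wells $\Omega_i\ni z_i$ on which $W\le W(z_i)+\rho$.

\paragraph{Localization.} Let $\sigma$ be the first time $t$ with $W(x_t)\ge\omega'$ or $\|\xi_{t-1}\|\ge e^{\omega'\lambda}$. Before $\sigma$, the iterates lie in a compact set and all times are $B$-tame for a constant $B$. By Proposition~\ref{prop:ascent} on the unbounded edges, and Markov's inequality, $\Pp(\sigma\le T)\le T^{-2}$ if the constant $\omega'$ is large enough.

\paragraph{Returns.} Descending the tree from any point ends at a local minimum. So $\cost(x,\bigcup_i\Omega_i)=0$ by Lemma~\ref{lem:geo}. Apply Lemma~\ref{lem:calm} and Proposition~\ref{prop:steer} repeatedly, with $\rho/4$ in place of $\rho$. The probability that a given interval of $n$ steps ends before $\sigma$ and contains no visit to $\bigcup_i\Omega_i$ is then at most $\exp(-e^{\rho\lambda/4})$. Outside an event of probability $2T^{-2}$, we therefore have $\sigma>T$, and every $n$ consecutive times in $[0,T]$ include a visit. The exceptional event adds at most one to each expected count below.

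\paragraph{Excursions.} Let $U'$ be a fixed nonempty open set. If $s<\sigma$ and $x_s\in\Omega_i$, we claim that
\begin{align}
\Pp_s(\text{visit $U'$ during }[s,s+n])&\gtrsim e^{-\lambda\asc(z_i,U')},\label{eq:exlow}\\
\Pp_s(\text{visit $U'$ during }[s,s+n]\text{ before }\sigma)&\lesssim e^{-\lambda\asc(z_i,U')}.\label{eq:exup}
\end{align}
For \eqref{eq:exlow}, first wait $n_0$ steps. With probability $1-o(1)$, the iterates stay in a slightly larger well by Proposition~\ref{prop:ascent}, and reach a calm time by Lemma~\ref{lem:calm}. Then use Proposition~\ref{prop:steer} and Lemma~\ref{lem:geo}.

For \eqref{eq:exup}, take a finite $\rho$-net, with respect to $W$, of the edge interiors in $\{W\le\omega'\}$. The ascending parts of a tree path from $x_s$ to $U'$ contain intervals with endpoints in this net, at most one per edge, whose total increase is at least $\asc(z_i,U')-C\rho$. The linearly interpolated iterates project to a continuous path in the tree. So they must cross these intervals upward, in order, during disjoint periods. Each interval is a compact union of regular contours. On it, $W$ is approximated arbitrarily well by a function $\psi\circ f$ to which Proposition~\ref{prop:ascent} applies. Apply that proposition successively at the start of each crossing. A union bound over the finitely many sequences of intervals, and the at most $n^C$ sequences of starting times, gives \eqref{eq:exup}.

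\paragraph{Balance.} Let $T_i$ be the expected number of times $t<\min\{T,\sigma\}$ with $x_t\in\Omega_i$. The bound on returns gives $T\lesssim\max_iT_i$. For a nonempty proper subset $I$ of $\{1,\dots,k\}$, let $J(I)$ be the expected number of passages from $\bigcup_{i\in I}\Omega_i$ to $\bigcup_{j\notin I}\Omega_j$ before time $T$. Put
\[
F(I)=\sum_{i\in I,\ j\notin I}T_i\,e^{-\lambda\asc(z_i,z_j)} .
\]
Note that $\asc(z_i,\Omega_j)=\asc(z_i,z_j)$. Sum \eqref{eq:exlow} over $s<T-n$, counting each passage at most $n+1$ times. This gives $F(I)\lesssim1+J(I)$. Outside the exceptional event every passage lasts at most $n$ steps, so \eqref{eq:exup} gives $J(I)\lesssim1+F(I)$. Passages in the two directions alternate, so $|J(I)-J(I^c)|\le1$. Hence
\[
F(I)\lesssim1+F(I^c).
\]
Put $\varphi_i=T_ie^{\lambda W(z_i)}$ and $c_{ij}=e^{-\lambda(W(z_i)+\asc(z_i,z_j))}$, so that $F(I)=\sum_{i\in I,j\notin I}\varphi_ic_{ij}$. By \eqref{eq:sym}, $c_{ij}=c_{ji}$. Also $c_{ij}\ge e^{-\omega_0\lambda}$ for a constant $\omega_0$ depending only on $f$. Order the minima so that $\varphi_1\ge\dots\ge\varphi_k$, and take $I=\{1,\dots,j\}$. The last display gives $\varphi_j\lesssim e^{\omega_0\lambda}+\varphi_{j+1}$. Therefore
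\[
T\lesssim\varphi_1\lesssim e^{\omega_0\lambda}+\varphi_k .
\]
Moreover $\varphi_k\le T$, because $W$ vanishes at one of the minima. If $\omega>\omega_0$ and $\rho$ is small, it follows that $T\lesssim\varphi_i\lesssim T$ for every $i$.

\paragraph{Conclusion.} Let $O(U)=\sum_{t<T}\Pp(x_t\in U)$ and $F_U=\sum_iT_ie^{-\lambda\asc(z_i,U)}$. The same counting, with $U'=U$, gives $O(U)\lesssim1+F_U$ and $F_U\lesssim1+O(U)$. For every $y$ we have $\min_i\big(W(z_i)+\asc(z_i,y)\big)=W(y)$, by \eqref{eq:sym} and by descending the tree from $y$. Hence
\[
Te^{-\lambda\inf_UW}\lesssim F_U\lesssim Te^{-\lambda\inf_UW}.
\]
If also $\omega>\inf_UW$, the additive terms are negligible for small $\rho$. Letting $\rho\to0$ proves the theorem.\qed

\renewcommand{\refname}{Additional reference}
\end{document}
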